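\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA*}{Theorem A}
\newtheorem*{theoremB*}{Theorem B}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\begin{center}
{\LARGE Averaging the Talweg of a Convex Sweeping Process}
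\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} The oriented talweg of a sweeping process $S$ is the largest speed at which the boundary of $S(t)$ moves inwards. In \cite{DT}, its integrability was shown to characterize the bounded length of piecewise orbits. We ask whether, for orbits without jumps, this maximum can be replaced by an average over the normal directions. For compact convex values in $\R^n$, we prove that the length of every orbit is controlled by the diameter and the time integral of the largest average of the inward speed over a great circle. The same estimate holds with the outward speed in place of the inward one. Great circles are exactly what is needed: $L^p$-averages ($1\le p<\infty$) over a closed family of great subspheres control the length if and only if the family contains every great circle. Up to constants and a diameter term, the two estimates extend, respectively, Moreau's bound by the retraction and the Manselli--Pucci bound for nested sets. They give a new class of well-posed sweeping processes, which requires neither bounded retraction, nor monotonicity, nor interior points.

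\tableofcontents

\section{Introduction}

A point swept by a moving set $S(t)\subset\R^n$, according to Moreau's law $-\dot\gamma(t)\in N_{S(t)}(\gamma(t))$, travels no faster than the boundary which pushes it. The largest inward speed of this boundary is the \emph{oriented talweg} $\varphi^{\up}(t)$ of Daniilidis and Tapia-Garc\'ia \cite{DT}. Building on \cite{BDLM,DD}, they proved that, for a smooth process and under suitable assumptions, integrability of $\varphi^{\up}$ is equivalent to the existence of a desingularization of the coderivative of $S$. It is also equivalent to a uniform length bound for \emph{piecewise} orbits. Such orbits may restart, as often as they wish, at the point where the boundary is fastest. A genuine orbit cannot do so, and this suggests the following question.

\begin{center}
\emph{For genuine orbits, can the maximum which defines the talweg\\ be replaced by an average?}
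\end{center}

For convex sets there is a reason to hope so. Let us recall two classical estimates, in their discrete form. The first is an immediate bound which underlies Moreau's theory of bounded retraction \cite{M}. The second goes back to Manselli and Pucci \cite{MP}, see also \cite{DDDL,LMV,ABCGL}. Here $\ex(K,L)=\sup_{x\in K}d(x,L)$.

\begin{theorem}[classical length estimates]\label{classical}
Let $K_0,\dots,K_N\subset\R^n$ be nonempty compact convex sets, $x_0\in K_0$, and $x_i=\Proj_{K_i}(x_{i-1})$ for $1\le i\le N$.
\begin{enumerate}
\item[a)] \textbf{(Retraction)} $\sum_i\|x_i-x_{i-1}\|\le\sum_i\ex(K_{i-1},K_i)$.
\item[b)] \textbf{(Nested sets)} If $K_0\supset\dots\supset K_N$, then $\sum_i\|x_i-x_{i-1}\|\le c_n\diam K_0$, where $c_n$ depends only on $n$.
\end{enumerate}
\end{theorem}

\noindent The first estimate does not imply the second, since a nested family can have infinite retraction \cite[Section~4.3]{BDLM}. The proof of b) relies instead on an average, the mean width. Averages also control the motion of the Steiner point, a fact exploited in convex body chasing \cite{BKLLS}, but the Steiner point does not follow the sweeping dynamics. To our knowledge, the other general source of length bounds for convex processes is an interior point condition \cite[Chapter~2]{MM}. The theories of bounded retraction and of interior conditions have recently been extended to prox-regular sets in \cite{R} and \cite{RS}, respectively. In both works the motion of the set is measured by the excess, that is, by a maximum.

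\smallskip
Our contributions, for compact convex values, are as follows.

\begin{itemize}
\item We determine which averages over great subspheres control the length of orbits (Theorem~A). It suffices to average over great circles and take the worst circle at each instant, and no open set of circles can be left out. In particular, the plain average over all directions works in the plane, whereas for $n\geq3$ no $L^p$-average over the whole sphere works, for any finite $p$.

\item The outward speed, which the oriented modulus of \cite{DT} discards because it never pushes the point, controls the length as well. Thus Theorem~\ref{classical}\,b) survives any expansion whose great circle averages are summable.

\item Both estimates hold for arbitrary sequences of projections (Theorem~B). They yield existence, uniqueness and convergence of the catching-up algorithm for processes which satisfy none of the classical hypotheses above (Corollary~\ref{wellposed} and Example~\ref{flat}).
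\end{itemize}

\noindent Section~\ref{s:prelim} introduces the averaged talwegs and their discrete counterpart. Section~\ref{s:main} contains the statements, with examples which delimit them. The proofs are in Section~\ref{s:proofs}, where the main new tool is Proposition~\ref{key}.

\section{Notation and Preliminaries}\label{s:prelim}

Throughout, $n\ge2$, $B$ is the closed unit ball of $\R^n$, and $\cK$ is the family of nonempty compact convex subsets of $\R^n$. The support function $h_K(u)=\max_{x\in K}\langle x,u\rangle$ of $K\in\cK$ is sublinear. For $x\in K$, we have $u\in N_K(x)$ if and only if $h_K(u)=\langle x,u\rangle$. For nonconvex sets, $N$ denotes the limiting normal cone, formed by the limits of Fr\'echet normals \cite{RW}. We write $\alpha^+=\max\{\alpha,0\}$, and $\|y\wedge z\|$ for the area of the parallelogram spanned by $y$ and $z$.

For a linear subspace $V$, we denote by $\Pi_V$ the orthogonal projection onto $V$, and by $\sigma_V$ the uniform probability measure on the unit sphere of $V$. Subspaces are topologized through $V\mapsto\Pi_V$. A \emph{plane} is a two-dimensional linear subspace.

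\subsection{Orbits and catching-up sequences}

Let $I$ be an interval and let $S:I\rightrightarrows\R^n$ have graph $\cS$. An \emph{orbit} of $S$ on an interval $I'\subset I$ is a locally absolutely continuous curve $\gamma$ such that $\gamma(t)\in S(t)$ for all $t\in I'$ and
\[
-\dot\gamma(t)\in N_{S(t)}(\gamma(t))\qquad\text{for almost all }t\in I'.
\]
Its length is $\ell(\gamma)=\int_{I'}\|\dot\gamma\|$. Given $K_0,\dots,K_N\in\cK$, a \emph{catching-up sequence} for these sets is a sequence $x_0,\dots,x_N$ as in Theorem~\ref{classical}.

For less regular processes we use the integral form of Moreau's notion of solution. A \emph{BV orbit} of $S:[a,b]\to\cK$ is a continuous selection $\gamma$ of $S$, of bounded variation, such that
\begin{equation}\label{BV}
\int_a^b\langle z(t)-\gamma(t),d\gamma(t)\rangle\ge0\qquad\text{for every continuous selection $z$ of $S$.}
\end{equation}
Its length $\ell(\gamma)$ is its total variation. Every orbit on $[a,b]$ is a BV orbit.

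\subsection{Directional and averaged talwegs}

Let $I$ be open. Assume that $S$ has nonempty compact values and is locally Lipschitz for the Hausdorff distance. Then $|\alpha|\le\kappa\|u\|$ whenever $(\alpha,u)\in N_{\cS}(t,x)$ and $\kappa$ is a Lipschitz constant of $S$ near $t$ \cite[Theorem~9.40]{RW}. In terms of the coderivative, this inclusion reads $\alpha\in D^*S(t,x)(-u)$. For a unit vector $u$, set
\begin{align*}
\varphi^{\up}(t,u)&=\sup\{\alpha^+:\ x\in S(t),\ (\alpha,u)\in N_{\cS}(t,x)\},\\
\varphi^{\dn}(t,u)&=\sup\{(-\alpha)^+:\ x\in S(t),\ (\alpha,u)\in N_{\cS}(t,x)\},
\end{align*}
with $\sup\emptyset=0$. These are the inward and outward speeds of the part of the boundary with outer normal $u$. The oriented talweg of \cite{DT} is $\varphi^{\up}(t)=\sup_{\|u\|=1}\varphi^{\up}(t,u)$, and we define $\varphi^{\dn}(t)$ likewise.

\begin{definition}[averaged talwegs]
Let $1\le p<\infty$ and let $\cF$ be a nonempty closed family of subspaces of dimension at least two. We set
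\[
\psi^{\up}_{\cF,p}(t)=\sup_{V\in\cF}\Big(\int\varphi^{\up}(t,u)^p\,d\sigma_V(u)\Big)^{1/p},
\]
and define $\psi^{\dn}_{\cF,p}$ in the same way. If $\cF$ is the family of all planes and $p=1$, we write $\psi^{\up}$, $\psi^{\dn}$ and call these functions the \emph{shadow talwegs}.
\end{definition}

\noindent Since $N_{\cS}$ has closed graph, $\varphi^{\up}(t,u)$ and $\varphi^{\dn}(t,u)$ are upper semicontinuous in $(t,u)$. They are also locally bounded. By Fatou's lemma and compactness of $\cF$, the averaged talwegs are upper semicontinuous, so all integrals below make sense. Clearly $\psi^{\up}_{\cF,p}\le\varphi^{\up}$. If $S$ decreases for inclusion, then $\varphi^{\dn}=0$.

\subsection{The shadow excess}

For $K,L\in\cK$ one has $\ex(K,L)=\max_{\|u\|=1}(h_K(u)-h_L(u))^+$. We average this formula in the same way.

\begin{definition}[shadow excess]
The \emph{shadow excess} of $K$ over $L$ is
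\[
\sh(K,L)=\max_{P\text{ plane}}\int(h_K-h_L)^+\,d\sigma_P .
\]
The \emph{shadow retraction} and the \emph{shadow expansion} of $S:[a,b]\to\cK$ are
\[
\Sh^{\up}(S)=\sup\sum_i\sh(S(t_{i-1}),S(t_i)),\qquad
\Sh^{\dn}(S)=\sup\sum_i\sh(S(t_i),S(t_{i-1})),
\]
where the suprema run over all subdivisions $a=t_0<\dots<t_N=b$.
\end{definition}

\noindent The function $\sh$ satisfies the triangle inequality and $\sh\le\ex$. It does not change when the same rigid motion is applied to both sets. By Cauchy's formula, it measures the largest gain of perimeter of a planar shadow:
\[
\sh(K,L)=\frac1{2\pi}\max_{P\text{ plane}}\Big[\per\big(\Pi_P\conv(K\cup L)\big)-\per\big(\Pi_PL\big)\Big].
\]
Related quantities are the $L^p$-distances between support functions \cite{V} and the metrics of \cite{BH}, which average over all shadows. For $n=2$, the sum $\sh(K,L)+\sh(L,K)$ is the $L^1$-distance between $h_K$ and $h_L$.

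\section{Length control by averaged talwegs}\label{s:main}

\subsection{Assumptions, setting}

\begin{definition}[convex process]
A \emph{convex process} is a locally Lipschitz map $S:I\to\cK$ on an open interval $I$. It is \emph{smooth} if $\cS$ is an $(n+1)$-dimensional $\mathcal C^1$-manifold with boundary, and \emph{bounded} if $\bigcup_{t\in I}S(t)$ is bounded.
\end{definition}

\noindent Nothing is assumed at the ends of $I$, which play the role of critical values. The next lemma links the talwegs to the excesses.

\begin{lemma}[integrating the speeds]\label{integrate}
If $S$ is a convex process and $s<t$ belong to $I$, then
\[
\sh(S(s),S(t))\le\int_s^t\psi^{\up},\qquad \sh(S(t),S(s))\le\int_s^t\psi^{\dn}.
\]
The same holds with $\ex$ and $\varphi$ in place of $\sh$ and $\psi$.
\end{lemma}

\begin{proof}
Fix a unit vector $u$. The function $g(r)=h_{S(r)}(u)$ is locally Lipschitz. Let $r$ be a point of differentiability, and choose $x\in S(r)$ with $\langle x,u\rangle=g(r)$. For $(r',x')\in\cS$,
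\[
\langle x'-x,u\rangle\le g(r')-g(r)=g'(r)(r'-r)+o(|r'-r|).
\]
Thus $(-g'(r),u)\in N_{\cS}(r,x)$, so that $-\varphi^{\up}(r,u)\le g'(r)\le\varphi^{\dn}(r,u)$. Integrate over $[s,t]$. Then integrate in $u$ with respect to $\sigma_P$, or take the supremum in $u$.
\end{proof}

Our two main examples are cones over a fixed disc with a moving apex.

\begin{lemma}[moving apex]\label{apex}
Let $W$ be a subspace and $D=B\cap W$. Let $c:I\to\R^n$ and $r:I\to[0,\infty)$ be of class $\mathcal C^1$. Then the convex process
\[
S(t)=\conv(D\cup\{c(t)\})+r(t)B
\]
satisfies, for every unit vector $u$,
\[
\max\{\varphi^{\up}(t,u),\varphi^{\dn}(t,u)\}\le|\dot r(t)|+\|\dot c(t)\|\,\mathbf 1_{\{\|\Pi_Wu\|\le\|c(t)\|\}} .
\]
\end{lemma}

\begin{proof}
Let $(\alpha,u)$, with $\|u\|=1$, be a Fr\'echet normal to $\cS$ at $(t,x)$. Write $x=(1-\lambda)y+\lambda c(t)+r(t)z$ with $y\in D$, $z\in B$, $\lambda\in[0,1]$. Varying $t$ in this formula gives a $\mathcal C^1$ selection of $S$, whence
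\[
\alpha+\lambda\langle u,\dot c(t)\rangle+\dot r(t)\langle u,z\rangle=0 .
\]
Moreover, $x$ maximizes $\langle u,\cdot\rangle$ on $S(t)$. If $\lambda>0$, it follows that $c(t)$ maximizes it on $\conv(D\cup\{c(t)\})$, and so $\|\Pi_Wu\|=h_D(u)\le\|c(t)\|$. Hence $|\alpha|$ obeys the stated bound. That bound is upper semicontinuous in $(t,u)$, so it passes to limiting normals.
\end{proof}

\begin{example}[averaging makes a difference]\label{flat}
Let $W$ be a hyperplane with unit normal $\xi$. On $I=(0,1)$ take $r=0$ and $c(t)=w(t)\xi$, where $w(t)=t\sin(1/t)$. The set $\{u:\|\Pi_Wu\|\le|w|\}$ consists of two caps of radius $\arcsin|w|$, so its $\sigma_P$-measure is at most $|w|$ for every plane $P$. Therefore
\[
\psi^{\up},\ \psi^{\dn}\le|w\dot w|\le2 .
\]
On the other hand, $S(t)=D$ at each time $1/(k\pi)$, while $\ex(S(s_k),D)=s_k$ at $s_k=1/(k\pi+\pi/2)$. By Lemma~\ref{integrate}, neither $\varphi^{\up}$ nor $\varphi^{\dn}$ is integrable near $0$. On every interval $(0,\delta)$, this process has infinite retraction, is not monotone, and takes values with empty interior. Its shadow retraction and expansion are finite, and they remain finite if we superpose any Lipschitz rigid motion.
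\end{example}

\subsection{Theorem A (continuous dynamics)}

\begin{theoremA*}
Let $1\le p<\infty$ and let $\cF$ be a nonempty closed family of subspaces of $\R^n$ of dimension at least two. The following are equivalent.
\begin{enumerate}
\item[a)] \textbf{(All great circles)} The family $\cF$ contains every plane.

\item[b)] \textbf{(Length control by the inward speed)} There is $C>0$ such that every orbit $\gamma$ on $[t_1,t_2]\subset I$ of every convex process $S$ satisfies
\[
\ell(\gamma)\le C\Big(\diam S(t_2)+\int_{t_1}^{t_2}\psi^{\up}_{\cF,p}\Big).
\]

\item[c)] \textbf{(Length control by the outward speed)} There is $C>0$ such that every orbit $\gamma$ on $[t_1,t_2]\subset I$ of every convex process $S$ satisfies
\[
\ell(\gamma)\le C\Big(\diam S(t_1)+\int_{t_1}^{t_2}\psi^{\dn}_{\cF,p}\Big).
\]

\item[d)] \textbf{(Finite length)} If a bounded smooth convex process satisfies $\int_I(\psi^{\up}_{\cF,p}+\psi^{\dn}_{\cF,p})<\infty$, then all its orbits on $I$ have finite length.
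\end{enumerate}
When these hold, $C$ can be chosen to depend only on $n$.
\end{theoremA*}

\noindent In particular, b) and c) hold for the shadow talwegs. The diameter cannot be omitted. In Example~\ref{flat}, the orbit issued from the apex at time $s_k$ covers a distance at least $s_k$ within a time $O(s_k^2)$.

\begin{remark}[convexity is needed]
Let $\beta:\R\to[0,1]$ be smooth, with support in $(-1,1)$ and $\beta(0)=1$. With $w$ as in Example~\ref{flat}, let $S(t)=\{(s,w(t)\beta(s)):|s|\le1\}\subset\R^2$. Arguing as in Lemma~\ref{apex}, both directional talwegs are at most $|\dot w(t)|$, and they vanish unless $|u_1|\le|w(t)|\,\|\beta'\|_\infty$. So $\psi^{\up}$ and $\psi^{\dn}$ are bounded on $(0,1)$. Yet $t\mapsto(0,w(t))$ is an orbit of infinite length.
\end{remark}

\subsection{Theorem B (discrete dynamics)}

The estimates of Theorem~A come from the following statement, which requires no regularity in time.

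\begin{theoremB*}
There is a constant $C_n$, depending only on $n$, with the following property. Let $x_0,\dots,x_N$ be a catching-up sequence for $K_0,\dots,K_N\in\cK$, and put
\[
L=\sum_{i=1}^N\|x_i-x_{i-1}\|,\qquad
E^{\up}=\sum_{i=1}^N\sh(K_{i-1},K_i),\qquad
E^{\dn}=\sum_{i=1}^N\sh(K_i,K_{i-1}).
\]
\begin{enumerate}
\item[e)] \textbf{(Shadow retraction)} $L\le C_n(\diam K_N+E^{\up})$.
\item[f)] \textbf{(Shadow expansion)} $L\le C_n(\diam K_0+E^{\dn})$.
\item[g)] \textbf{(Dimension-free estimate)} $L\le7\diam K_0+1400\,(E^{\up}+E^{\dn})$.
\end{enumerate}
\end{theoremB*}

\noindent Theorem~\ref{classical}\,b) is the case $E^{\dn}=0$ of f). Our proof gives a constant $2^{O(n)}$ in e) and $n^{O(n)}$ in f). In f), exponential growth is unavoidable already for nested sets \cite{ABCGL}. We do not know whether e) holds with an absolute constant.

\begin{corollary}[well-posedness]\label{wellposed}
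Let $S:[a,b]\to\cK$ have finite shadow retraction or finite shadow expansion. Assume that
\[
\omega(\delta):=\sup\{\ex(S(s),S(t)):0\le t-s\le\delta\}\longrightarrow0\qquad\text{as }\delta\to0 .
\]
Then every $x_0\in S(a)$ is the initial point of exactly one BV orbit $\gamma$. The catching-up step functions issued from $x_0$ converge uniformly to $\gamma$ as the mesh tends to zero, and
\begin{equation}\label{Lstar}
\ell(\gamma)\le C_n\min\big\{\diam S(b)+\Sh^{\up}(S),\ \diam S(a)+\Sh^{\dn}(S)\big\}.
\end{equation}
\end{corollary}

\noindent For $n=2$, the corollary applies to every continuous $S$ such that $t\mapsto h_{S(t)}$ has bounded variation in $L^1$ of the circle. Bounded variation for the Hausdorff distance is the same condition with $L^\infty$ in place of $L^1$.

\begin{remark}[the plane must be chosen at each instant]
In Theorem~B, the maximum over planes cannot be moved outside the sums. Let $0<\varepsilon<1/4$ and $q(t)=(\cos t,\sin t,1)/\sqrt2\in\R^3$ for $0\le t\le1/2$. Solve
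\[
\dot\gamma=\varepsilon^{-3/2}\,q\times\gamma,\qquad\gamma(0)\perp q(0),\quad\|\gamma(0)\|=\varepsilon .
\]
Since $\dot\gamma$ is orthogonal to $q$ and $\gamma$, the curve $\gamma$ is an orbit of the triangles $S(t)=\conv\{\pm q(t),\gamma(t)\}\subset B$. We have $\|\gamma\|=\varepsilon$ and $|\langle\gamma,q\rangle|\le\varepsilon/2$, so $\ell(\gamma)\ge\varepsilon^{-1/2}/4$.

For a unit vector $u$, the derivative of $t\mapsto h_{S(t)}(u)$ is bounded by $\varepsilon^{-1/2}$, and by $1$ outside $T_u=\{t:|\langle q(t),u\rangle|\le\varepsilon\}$. Write $\sqrt2\langle q(t),u\rangle=\rho\cos(t-\theta)+u_3$, with $\rho\geq0$ and $\rho^2+u_3^2=1$. If $\rho\le1/2$, then $T_u$ is empty. Otherwise $\cos(t-\theta)$ stays on $T_u$ in an interval of length $4\sqrt2\,\varepsilon$, so $T_u$ has measure $O(\sqrt\varepsilon)$ uniformly in $u$. Thus the variation of $t\mapsto h_{S(t)}(u)$ is bounded independently of $u$ and $\varepsilon$, while $\ell(\gamma)\to\infty$ as $\varepsilon\to0$.
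\end{remark}

\section{Proofs}\label{s:proofs}

As Example~\ref{flat} shows, a single step can be much longer than the shadow excess which causes it. We shall prove that, when the pushing direction turns, the displacement is paid for either by the shadow excess or by one of finitely many bounded potentials (Subsection~\ref{ss:pot}). This gives e) and g). For f) we also need a stable form of the Manselli--Pucci estimate (Subsection~\ref{ss:aux}). Corollary~\ref{wellposed} and Theorem~A are proved last.

\subsection{Auxiliary results}\label{ss:aux}

\begin{lemma}[two uses of the shadow excess]\label{segment}
Let $K,K'\in\cK$.
\begin{enumerate}
\item[(i)] If $y_0,y_1$ are linearly independent and $y_s=(1-s)y_0+sy_1$, then
\[
\int_0^1(h_{K'}-h_K)^+(y_s)\,ds\le\frac{2\pi\max\{\|y_0\|,\|y_1\|\}^3}{\|y_0\wedge y_1\|}\,\sh(K',K).
\]
\item[(ii)] If $x\in K$ and $x'\in K'$, then $\|x'-x\|\le\pi\,(\diam K+\sh(K',K))$.
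\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the plane $P$ spanned by $y_0,y_1$, the polar angle $\theta(s)$ of $y_s$ is monotone, varies by less than $\pi$, and satisfies $\|y_s\|^2|\theta'(s)|=\|y_0\wedge y_1\|$. Change variables and use that the integrand is nonnegative and positively homogeneous.

(ii) For a unit vector $u$ we have $(h_{K'}-h_K)^+(u)\ge\langle x'-x,u\rangle^+-\diam K$. Integrate with respect to $\sigma_P$, for a plane $P$ containing $x'-x$.
\end{proof}

For a finite sequence $x_0,\dots,x_N$ we write from now on
\[
d_i=x_i-x_{i-1},\qquad\ell_i=\|d_i\|,\qquad L(i,j)=\sum_{i<l\le j}\ell_l .
\]
The next lemma adapts the mean width argument of \cite{MP}. The use of Carath\'eodory's theorem follows \cite{DDDL} and \cite[Lemma~3.1]{DDD}. To accommodate the errors, we record them in an extra coordinate and feed the conclusion back into the proof by induction.

\begin{lemma}[almost self-contracted sequences]\label{stable}
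There is $\Lambda_n\ge1$ with the following property. If $x_0,\dots,x_N\in\R^n$ and $e_1,\dots,e_N\ge0$ satisfy
\begin{equation}\label{almost}
\langle d_i,x_j-x_i\rangle\ge-\ell_i\,(e_{i+1}+\dots+e_j)\qquad(1\le i<j\le N),
\end{equation}
then $L(0,N)\le\Lambda_n\big(\|x_N-x_0\|+\sum_ie_i\big)$.
\end{lemma}

\begin{proof}
Fix
\[
\rho=\frac1{4\sqrt{n+2}},\qquad\kappa=\rho\Big(\frac\rho2\Big)^n,\qquad A=\frac4\kappa,\qquad\lambda=4(n+2)A .
\]
Put $E_j=\sum_{l\le j}e_l$ and $\Delta(i,j)=\|x_j-x_i\|+\lambda(E_j-E_i)$. We prove by induction on $N$ that $L(0,N)\le A\,\Delta(0,N)$, which gives the lemma with $\Lambda_n=A\lambda$. The case $N=0$ is trivial. Condition \eqref{almost} is inherited by blocks of consecutive terms, so we may assume that
\begin{equation}\label{IH}
L(i,j)\le A\,\Delta(i,j)\qquad(1\le i<j\le N).
\end{equation}

\noindent\emph{Step 1: the future lies in a cone.} Fix $i\ge1$ with $\ell_i>0$. For $i<j\le k$,
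\[
\langle x_j-x_i,x_k-x_i\rangle=\sum_{i<l\le j}\langle d_l,x_k-x_l\rangle+\sum_{i<l\le j}\langle d_l,x_l-x_i\rangle .
\]
The last sum is nonnegative, because $2\langle d_l,x_l-x_i\rangle\ge\|x_l-x_i\|^2-\|x_{l-1}-x_i\|^2$. By \eqref{almost} and \eqref{IH},
\begin{equation}\label{acute}
\langle x_j-x_i,x_k-x_i\rangle\ge-L(i,j)(E_k-E_i)\ge-\frac A\lambda\,\Delta(i,j)\,\Delta(i,k).
\end{equation}
Let $Z\subset B\times[0,1]$ consist of $(d_i/\ell_i,0)$ and of the vectors
\[
\frac{\big(x_j-x_i,\ \lambda(E_j-E_i)\big)}{\Delta(i,j)},\qquad j>i,\quad\Delta(i,j)>0 .
\]
Each element of $Z$ has squared norm at least $1/2$. By \eqref{almost} and \eqref{acute}, any two of them have scalar product at least $-A/\lambda$. The point $z^*$ of least norm in $\conv Z$ is a convex combination of at most $n+2$ elements of $Z$. Hence
\[
\|z^*\|^2\ge\frac1{2(n+2)}-\frac A\lambda=4\rho^2 .
\]
Write $z^*/\|z^*\|=(-v_0,\theta)$, so that $\|v_0\|\le1$ and $\theta\le1$. Since $\langle z^*,z\rangle\ge\|z^*\|^2$ on $Z$, every $(y,q)\in Z$ satisfies $\langle v_0,y\rangle-q\le-2\rho$. Consequently, for all $v\in v_0+\rho B$,
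\begin{equation}\label{cap}
\langle v,d_i\rangle\le-\rho\,\ell_i\qquad\text{and}\qquad\langle v,x_j\rangle-\lambda E_j\le\langle v,x_i\rangle-\lambda E_i\quad(j>i).
\end{equation}

\noindent\emph{Step 2: averaging.} Let $H_i(v)=\max_{j\ge i}(\langle v,x_j\rangle-\lambda E_j)$. Then $H_{i-1}\ge H_i$ everywhere. By \eqref{cap}, $H_{i-1}-H_i\ge\rho\,\ell_i$ on a ball of radius $\rho$ contained in $2B$. Averaging over $2B$ and summing over $i$, we obtain, with $L=L(0,N)$,
\[
\kappa L\le\max_{2B}\,(H_0-H_N)\le2\max_j\|x_j-x_N\|+\lambda E_N .
\]
By \eqref{almost},
\[
\|x_N-x_l\|^2-\|x_N-x_{l-1}\|^2\le-2\langle d_l,x_N-x_l\rangle\le2\ell_lE_N .
\]
Summing over $l\le j$ gives $\|x_j-x_N\|\le\|x_N-x_0\|+\sqrt{2LE_N}$. Since $2\sqrt{2LE_N}\le\kappa L/2+4E_N/\kappa$ and $4/\kappa\le\lambda$, we arrive at
\[
\frac{\kappa L}2\le2\|x_N-x_0\|+2\lambda E_N .
\]
This is $L\le A\,\Delta(0,N)$.
\end{proof}

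\subsection{Segment potentials}\label{ss:pot}

Fix a cover $\mathcal G$ of $\R^n$ by $J=2^{O(n)}$ closed circular cones of half-angle $\pi/24$. Each $\Gamma\in\mathcal G$ is convex, and any two nonzero vectors of $\Gamma$ make an angle at most $\pi/12$.

\begin{definition}[segment potential]
For $\Gamma\in\mathcal G$ and $K\in\cK$, let
\[
\Phi_\Gamma(K)=\inf\Big\{\frac32\int_{-1/3}^{1/3}h_K(v+sz)\,ds:\ v\in\Gamma,\ \|v\|=\|z\|=1,\ \|v\wedge z\|\ge\frac14\Big\}.
\]
\end{definition}

\begin{lemma}[properties of the potentials]\label{props}
For $K,K'\in\cK$ and $x\in\R^n$:
\begin{enumerate}
\item[(i)] $\Phi_\Gamma(K)\ge\min\{h_K(v):v\in\Gamma,\ \|v\|=1\}$;
\item[(ii)] $0\le\Phi_\Gamma(K)\le\frac43\diam K$ if $0\in K$;
\item[(iii)] $|\Phi_\Gamma(K+x)-\Phi_\Gamma(K)|\le\|x\|$;
\item[(iv)] $\Phi_\Gamma(K')\le\Phi_\Gamma(K)+90\sh(K',K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is Jensen's inequality. Item (ii) follows from $\|v+sz\|\le4/3$. A translation by $x$ adds $\langle x,v\rangle$ to each average, which gives (iii). For (iv), apply Lemma~\ref{segment}\,(i) to the endpoints $v\pm z/3$. They span an area at least $1/6$, and $2\pi(4/3)^3\cdot6<90$.
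\end{proof}

Suppose that a boundary point of $K'$ lies at height $w$ beyond a supporting hyperplane of $K$, and has a normal far from that of the hyperplane. The next result says that, unless $\sh(K',K)$ is comparable to $w$, one of the potentials is smaller at $K'$ than at $K$ by a \emph{large} multiple of $w$.

\begin{proposition}[cost of a turn]\label{key}
Let $K,K'\in\cK$ and $x\in K'$. Let $\nu,\nu'$ be unit vectors such that
\[
\nu'\in N_{K'}(x),\qquad\langle\nu,\nu'\rangle\le\tfrac12,\qquad w:=\langle x,\nu\rangle-h_K(\nu)\ge0 .
\]
Then there is $\Gamma\in\mathcal G$ such that, for every $M\ge1$,
\[
Mw\le\Phi_\Gamma(K-x)-\Phi_\Gamma(K'-x)+700\,M^2\sh(K',K).
\]
\end{proposition}

\begin{proof}
After a translation, $x=0$. Thus
\[
h_{K'}\ge0,\qquad h_{K'}(\nu')=0,\qquad h_K(\nu)=-w .
\]
Put $\zeta=\nu+\nu'$. Let $\xi=\zeta/\|\zeta\|$ if $\zeta\ne0$, and let $\xi$ be a unit vector orthogonal to $\nu$ otherwise. Choose $\Gamma\in\mathcal G$ containing $\xi$. Then $\zeta\in\Gamma$. The angles of $\xi$ with $\nu$ and $\nu'$ lie in $[\pi/6,\pi/2]$, so those of any unit vector $v\in\Gamma$ lie in $[\pi/12,7\pi/12]$. As $\sin(\pi/12)>1/4$,
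\begin{equation}\label{transversal}
\|v\wedge\nu\|\ge\tfrac14\quad\text{and}\quad\|v\wedge\nu'\|\ge\tfrac14\qquad(v\in\Gamma,\ \|v\|=1).
\end{equation}

By Lemma~\ref{props}\,(i), there is a unit vector $v\in\Gamma$ with $h_K(v)\le\Phi_\Gamma(K)$. The vectors $v+M\nu$ and $v+2M\nu$ have norm at most $3M$ and span an area at least $M/4$. Since $216\pi<700$, Lemma~\ref{segment}\,(i) provides $m\in[M,2M]$ such that
\[
h_{K'}(v+m\nu)\le h_K(v+m\nu)+700M^2\sh(K',K).
\]
By sublinearity, $h_K(v+m\nu)\le h_K(v)-Mw$. Using also $h_{K'}(\nu')=0$, we obtain for every $m'\ge0$
\begin{equation}\label{ray}
0\le h_{K'}(v+m\nu+m'\nu')\le\beta:=\Phi_\Gamma(K)-Mw+700M^2\sh(K',K).
\end{equation}

Now let $y=v+m\zeta\in\Gamma$. Since $\langle v,\zeta\rangle\ge0$, we have $1\le\|y\|\le1+2m\le3m$. For $|s|\le1/3$, the number $m'=m+s\|y\|$ is therefore nonnegative, and \eqref{ray} gives
\[
h_{K'}\Big(\frac y{\|y\|}+s\nu'\Big)\le\frac\beta{\|y\|}\le\beta .
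\]
By \eqref{transversal}, the pair $(y/\|y\|,\nu')$ is admissible in the definition of $\Phi_\Gamma$. Hence $\Phi_\Gamma(K')\le\beta$, which is the claim.
\end{proof}

\subsection{Proof of Theorem B}

Call an index $i\geq1$ \emph{active} if $\ell_i>0$. We may assume that there is one. For active $i$, the unit vector $\nu_i=-d_i/\ell_i$ belongs to $N_{K_i}(x_i)$, so $h_{K_i}(\nu_i)=\langle x_i,\nu_i\rangle$. Put $F_\Gamma(i)=\Phi_\Gamma(K_i-x_i)$.

\medskip\noindent\emph{The budget.} We prepare e) and f) together, with the following notation:
\[
\begin{array}{llll}
\text{for e):}&\delta_i=\sh(K_{i-1},K_i),&R=\diam K_N,&G_\Gamma(i)=F_\Gamma(i)-F_\Gamma(i-1);\\[3pt]
\text{for f):}&\delta_i=\sh(K_i,K_{i-1}),&R=\diam K_0,&G_\Gamma(i)=F_\Gamma(i-1)-F_\Gamma(i).
\end{array}
\]
Let $E=\sum_i\delta_i$. In both cases Lemma~\ref{props} gives $G_\Gamma(i)\ge-\ell_i-90\delta_i$ and $\sum_iG_\Gamma(i)\le\frac43R$. Hence
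\[
\sum_iG_\Gamma(i)^+\le\tfrac43R+L+90E .
\]
For a constant $M\ge J+1$ to be chosen, define
\[
e_i=\frac1M\Big(\ell_i+\sum_{\Gamma\in\mathcal G}G_\Gamma(i)^+\Big)+700M\delta_i .
\]
Then
\begin{equation}\label{budget}
\sum_ie_i\le\frac{J+1}M\,L+2R+790ME .
\end{equation}
By Lemma~\ref{segment}\,(ii) and the triangle inequality for $\sh$, every $x_j$ lies within $\pi(R+E)$ of $x_N$ in case e), and of $x_0$ in case f). In both cases,
\begin{equation}\label{displacement}
\|x_j-x_0\|\le2\pi(R+E)\qquad(0\le j\le N).
\end{equation}

\medskip\noindent\textbf{Proof of e).} For active $k$, call \emph{predecessor} of $k$ the largest active $i<k$ with $\langle\nu_i,\nu_k\rangle\le1/2$, if there is one. In that case $\langle\nu_l,\nu_k\rangle>1/2$ for all active $l\in(i,k]$, and so
\[
w:=\langle x_i,\nu_k\rangle-h_{K_k}(\nu_k)=\langle x_i-x_k,\nu_k\rangle\ge\tfrac12L(i,k).
\]
Apply Proposition~\ref{key} with $(K',x,\nu')=(K_i,x_i,\nu_i)$ and $(K,\nu)=(K_k,\nu_k)$. For some $\Gamma$,
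\begin{equation}\label{block}
\tfrac M2L(i,k)\le\Phi_\Gamma(K_k-x_i)-\Phi_\Gamma(K_i-x_i)+700M^2\sh(K_i,K_k).
\end{equation}
By Lemma~\ref{props}\,(iii), the right-hand side is at most
\[
F_\Gamma(k)-F_\Gamma(i)+L(i,k)+700M^2\sum_{i<l\le k}\delta_l\ \le\ M\sum_{i<l\le k}e_l .
\]
Thus $L(i,k)\le2\sum_{i<l\le k}e_l$. If $k$ has no predecessor, then instead
\begin{equation}\label{first}
L(0,k)\le2\langle x_0-x_k,\nu_k\rangle\le2\|x_k-x_0\| .
\end{equation}
Start from the last active index and pass to successive predecessors until there is none. The resulting blocks are disjoint and contain all active indices. By \eqref{displacement},
\[
L\le4\pi(R+E)+2\sum_ie_i .
\]
Choose $M=4(J+1)$. By \eqref{budget}, $L/2\le4\pi(R+E)+4R+1580ME$, which proves e).

\medskip\noindent\textbf{Proof of f).} We check \eqref{almost}. It is trivial if $i$ is not active. For active $i$ and $j>i$, it reads
\begin{equation}\label{goal}
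\langle x_j-x_i,\nu_i\rangle\le e_{i+1}+\dots+e_j .
\end{equation}
We may assume that the left-hand side is positive. Let $k$ be the first index at which $l\mapsto\langle x_l,\nu_i\rangle$ attains its maximum over $\{i,\dots,j\}$. Then $k>i$ and $\langle d_k,\nu_i\rangle>0$. So $k$ is active, $\langle\nu_k,\nu_i\rangle<0$, and
\[
w:=\langle x_k,\nu_i\rangle-h_{K_i}(\nu_i)=\langle x_k-x_i,\nu_i\rangle\ge\langle x_j-x_i,\nu_i\rangle .
\]
Apply Proposition~\ref{key} with the roles exchanged: $(K',x,\nu')=(K_k,x_k,\nu_k)$ and $(K,\nu)=(K_i,\nu_i)$. For some $\Gamma$,
\begin{align*}
Mw&\le\Phi_\Gamma(K_i-x_k)-F_\Gamma(k)+700M^2\sh(K_k,K_i)\\
&\le F_\Gamma(i)-F_\Gamma(k)+L(i,k)+700M^2\sum_{i<l\le k}\delta_l\ \le\ M\sum_{i<l\le k}e_l .
\end{align*}
This proves \eqref{goal}. Lemma~\ref{stable}, together with \eqref{budget} and \eqref{displacement}, now gives
\[
L\le\Lambda_n\Big(2\pi(R+E)+\frac{J+1}M\,L+2R+790ME\Big).
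\]
Choosing $M=2\Lambda_n(J+1)$ proves f).

\medskip\noindent\textbf{Proof of g).} We use the blocks from the proof of e). Inequality \eqref{block} holds for every $M\ge1$. With $M=1$ and Lemma~\ref{props}\,(iv), it yields
\[
L(i,k)\le180\sh(K_k,K_i)+1400\sh(K_i,K_k).
\]
By \eqref{first} and Lemma~\ref{segment}\,(ii), the initial block has length at most $2\pi(\diam K_0+E^{\dn})$. Summing over the blocks,
\[
L\le2\pi\diam K_0+(180+2\pi)E^{\dn}+1400E^{\up},
\]
and g) follows.\hfill$\Box$

\subsection{Proof of Corollary \ref{wellposed}}

Once the lengths of the catching-up sequences are bounded, the passage to the limit is classical \cite{M,MM}. For the one-sided continuity assumption, see \cite[Theorem~4.1]{RS}. We include the short argument.

Let $L^*<\infty$ be the right-hand side of \eqref{Lstar}. For a subdivision $\tau=(t_i)_{i=0}^N$ of $[a,b]$ with mesh $|\tau|$, let $(x_i)$ be the catching-up sequence for the sets $S(t_i)$ issued from $x_0$. Its step function $\gamma_\tau$ equals $x_i$ on $[t_i,t_{i+1})$ and $x_N$ at $b$. By Theorem~B, its variation is at most $L^*$. Since $-d_i\in N_{S(t_i)}(x_i)$,
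\begin{equation}\label{VI}
\langle d_i,x_i-y\rangle\le\ell_i\,d(y,S(t_i))\qquad(y\in\R^n).
\end{equation}
Also $d(\gamma_\tau(t),S(t))\le\omega(|\tau|)$ for all $t$.

\smallskip\noindent\emph{Convergence.} Let $\tau,\tau'$ have mesh at most $\delta$, and let $f=\gamma_\tau-\gamma_{\tau'}$. At a jump time $t$,
\[
\|f(t)\|^2-\|f(t^-)\|^2\le2\langle f(t)-f(t^-),f(t)\rangle .
\]
By \eqref{VI}, the right-hand side is at most $2\omega(\delta)$ times the sum of the sizes of the jumps of $\gamma_\tau$ and $\gamma_{\tau'}$ at $t$. Hence $\|f\|_\infty^2\le4L^*\omega(\delta)$. So $\gamma_\tau$ converges uniformly, as $|\tau|\to0$, to a selection $\gamma$ of $S$ with $\gamma(a)=x_0$ and variation at most $L^*$. The same computation, with the constant $\gamma_\tau(s)$ in place of $\gamma_{\tau'}$, gives
\[
\|\gamma_\tau(t)-\gamma_\tau(s)\|^2\le2L^*\omega(t-s+|\tau|)\qquad(s<t).
\]
Thus $\gamma$ is continuous.

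\smallskip\noindent\emph{The limit is a BV orbit.} Let $z$ be a continuous selection of $S$. By \eqref{VI}, $\langle z(t_i)-x_i,d_i\rangle\ge0$. Hence
\[
\int_a^b\langle z-\gamma,d\gamma_\tau\rangle\ge-L^*\|\gamma-\gamma_\tau\|_\infty .
\]
Helly's convergence theorem gives \eqref{BV}.

\smallskip\noindent\emph{Uniqueness.} Let $\gamma_1,\gamma_2$ be BV orbits and let $\chi:[a,b]\to[0,1]$ be continuous. Test \eqref{BV} for $\gamma_1$ with $z=\gamma_1+\chi(\gamma_2-\gamma_1)$, do the same with the indices exchanged, and add. We obtain $\int\chi\,d\|\gamma_1-\gamma_2\|^2\le0$. So $\|\gamma_1-\gamma_2\|$ is nonincreasing.\hfill$\Box$

\subsection{Proof of Theorem A}

\noindent\textbf{a) $\Rightarrow$ b) and c).} If $\cF$ contains every plane, H\"older's inequality gives $\psi^{\up}\le\psi^{\up}_{\cF,p}$ and $\psi^{\dn}\le\psi^{\dn}_{\cF,p}$. By Lemma~\ref{integrate}, the restriction of $S$ to $[t_1,t_2]$ has shadow retraction at most $\int_{t_1}^{t_2}\psi^{\up}$ and shadow expansion at most $\int_{t_1}^{t_2}\psi^{\dn}$. Since $\gamma$ is a BV orbit, both estimates follow from Corollary~\ref{wellposed}, with $C=C_n$.

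\medskip\noindent\textbf{b) or c) $\Rightarrow$ d).} Exhaust $I$ by compact intervals.

\medskip\noindent\textbf{d) $\Rightarrow$ a).} Suppose that a plane $P_0$ does not belong to $\cF$. Since $\cF$ is nonempty, $n\ge3$. Let $W=P_0^\perp$ and $D=B\cap W$, and identify $P_0$ with $\mathbb C$. For $t\in I=(1,\infty)$ put
\[
\gamma(t)=\frac{e^{\mathrm it}}t,\qquad c(t)=\frac{e^{\mathrm it}}{t-\mathrm i},\qquad r(t)=\frac1{t\sqrt{1+t^2}},
\]
and
\[
Q(t)=\conv(D\cup\{c(t)\}),\qquad S(t)=Q(t)+r(t)B .
\]
This is a bounded convex process: a small fin which turns around $D$ while shrinking.

\smallskip\noindent\emph{The process is smooth.} We have
\[
d(x,Q(t))^2=\min\{\|x-y-\lambda c(t)\|^2:\ \lambda\in[0,1],\ y\in(1-\lambda)D\}.
\]
The minimum is over a fixed compact set, and the minimizer $(\lambda,y)$ is unique, because $Q(t)$ is convex and $c(t)\notin W$. By Danskin's theorem, $g(t,x)=d(x,Q(t))^2-r(t)^2$ is of class $\mathcal C^1$. Moreover $\cS=\{g\le0\}$, and $\|\nabla_xg\|=2r(t)>0$ on $\{g=0\}$.

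\smallskip\noindent\emph{The curve $\gamma$ is an orbit of infinite length.} We have $\dot\gamma(t)=e^{\mathrm it}(\mathrm it-1)/t^2$, so $\|\dot\gamma(t)\|\ge1/t$ and $\ell(\gamma)=\infty$. The unit tangent $T=\dot\gamma/\|\dot\gamma\|$ satisfies
\[
T=\mathrm i\,c/\|c\|\qquad\text{and}\qquad\gamma=c-rT .
\]
The second identity shows that $\gamma(t)\in S(t)$. The first shows that $T(t)$ is orthogonal to $Q(t)$. Hence $h_{S(t)}(-T)=r=\langle\gamma,-T\rangle$, that is, $-\dot\gamma(t)\in N_{S(t)}(\gamma(t))$.

\smallskip\noindent\emph{The averaged talwegs are integrable.} No $V\in\cF$ is contained in $P_0$. By compactness of $\cF$, there is $\eta>0$ such that each $V\in\cF$ admits a unit vector $\xi\in W$ with $\|\Pi_V\xi\|\ge\eta$. For $u\in V$ we have $\|\Pi_Wu\|\ge|\langle u,\Pi_V\xi\rangle|$. So, on the unit sphere of $V$, the set $\{\|\Pi_Wu\|\le1/t\}$ lies in an equatorial band of half-width $1/(\eta t)$. Its $\sigma_V$-measure is at most $C'/t$, with $C'$ depending only on $n$ and $\eta$. Since $\|c(t)\|\le1/t$ and $\|\dot c(t)\|\le2/t$, Lemma~\ref{apex} gives
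\[
\max\big\{\psi^{\up}_{\cF,p}(t),\psi^{\dn}_{\cF,p}(t)\big\}\le|\dot r(t)|+\frac2t\Big(\frac{C'}t\Big)^{1/p}.
\]
The right-hand side is integrable on $(1,\infty)$, because $r$ is monotone and bounded. Thus d) fails.\hfill$\Box$

\end{document}
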